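# Dueling Bandits in Generalized Linear Models without the Curvature Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation systems that learn from pairwise comparisons are usually analyzed as dueling bandits in a generalized linear model. For large item pools, existing regret bounds contain the inverse of the smallest slope of the link function. Under the logistic link this constant is exponential in the norm $B$ of the preference vector, so the guarantees are weakest for the most decisive users. We show that it can be removed from every term. The proposed algorithm, KingDuel, has dueling regret $O(d\sqrt T\log^2(dBT))$ in dimension $d$, for adaptively chosen pools of any size. This is optimal up to logarithms, and the algorithm runs in polynomial time. If computation is unrestricted, the same rate holds for a link that is known only up to a constant factor and changes adversarially. Under click feedback, in contrast, regret can stay linear for exponentially long. We also identify two settings where conversations provably lower the regret, and we extend the result to general utility classes.

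## 1 Introduction

Contextual dueling bandits describe a recommender that shows two items and observes which one the user prefers. In the generalized linear model (GLM), an item with features $x$ has utility $x^\top\theta_*$, and a link $\mu$ converts utility differences into winning probabilities. Yang et al. [1] combined this model with conversations, which are additional comparisons that incur no regret. They argued that relative feedback is more informative than a yes-or-no answer, and that the model should allow nonlinear responses.

The available theory gives these arguments little support. The regret bound of [1] is proportional to $1/\kappa$, where $\kappa$ is the smallest slope of $\mu$ over the possible utility differences. For the logistic link and $\|\theta_*\|\le B$, this factor is $e^{\Theta(B)}$, as it is for click feedback. Later analyses move it to a lower-order term, which still dominates for exponentially many rounds.

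The difficulty is easy to picture. Suppose that one item is believed to be far ahead of a million others, and that one of those others is in fact the best. Almost every duel with the favorite has a foregone outcome and teaches nothing. The agent has to compare unpromising items with each other. Those duels are costly, and they too may be lopsided enough to reveal only an order.

We show that order is enough. Every ranked list of vectors in $\mathbb R^d$ contains $\tilde O(d)$ pairs with the following property: a linear utility that nearly respects the ranking on those pairs is nearly maximized by the first item. KingDuel builds such certificates at several scales and tests them. Our contributions are the following.

- **Optimal regret without $\kappa$.** KingDuel attains dueling regret $\tilde O(d\sqrt T)$, with $B$ appearing only inside logarithms (Theorem 1). Clicks admit no such bound (Theorem 3), so relative feedback has an exponential advantage.
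- **The role of conversations.** Measured in utility, regret must grow like $B\sqrt T$ without conversations. With them it is $\tilde O(d\sqrt T+Bd^2)$. When the user may be arbitrarily more reliable than the link predicts, conversations lower the optimal rate from $T^{2/3}$ to $\sqrt T$ (Theorems 2 and 3).
- **General utilities.** For a class $\mathcal F$ with pairwise eluder dimension $d_E$, the regret is $\tilde O(\sqrt{d_ET\log|\mathcal F|})$, again with no exponential term (Theorem 4).

## 2 Related Work

*Conversational Bandits.* Key-term conversations were added to linear bandits in [2], selected through barycentric spanners in [3], and extended to GLM duels and multinomial logit (MNL) choices in [1]. The dueling bound of [1] is $\tilde O(\kappa^{-1}\sqrt{dT/(b\lambda)})$. Here $b$ is the conversation rate and $\lambda\le4/d$ is a minimum eigenvalue of the key-term design.

*Utility-based Dueling Bandits.* The bounds in [5, 6] carry $1/\kappa$ in the leading term. For the logistic link, Di, He and Gu [7] confine it to lower-order terms. Zhang et al. [8] address the leading term for general utility classes. Chen et al. [9] obtain sample complexity polynomial in the utility range when contexts are i.i.d. The reduction of Saha and Krishnamurthy [10] avoids $\kappa$ but pays the square root of the pool size. We know of no earlier $\tilde O(d\sqrt T)$ bound that holds for arbitrary pools and all $B$. The exponential barrier for clicks is due to Dong, Ma and Van Roy [11].

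*Techniques.* Kane et al. [12] used adjacent differences in a sorted list to infer labels from exact comparisons. Lemma 2 is an $\ell_2$-robust statement in that spirit. It combines the elliptical potential argument with the dyadic pairs of monotonicity testing [13, 14]. We also use Landau's argument about kings of tournaments [15] and inverse-gap weighting [16, 17]. The forecasters in Lemma 1 follow [18, 19] and the betting estimator of [20]. The new ingredients are the certificate and the reduction built on it.

## 3 Problem Formulation

In round $t=1,\dots,T$, the agent receives a finite pool $\mathcal A_t$, which may depend on $\theta_*$ and on the history. Arm $a$ has features $x_a\in\mathbb R^d$ with $\|x_a\|_2\le1$, and utility $u(a)=x_a^\top\theta_*$ with $\|\theta_*\|_2\le B$. We take $B\ge1$ and $T\ge2$. The agent shows a pair $(a_t,a_t')\in\mathcal A_t\times\mathcal A_t$. As in [1], the two arms may coincide.

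*Dueling Feedback.* A duel $(a,a')$ returns $y=1$ if $a$ wins and $y=-1$ otherwise. Its conditional mean $m_t(a,a')=-m_t(a',a)$ may depend on the history. In place of a link we fix an *envelope* $\psi:\mathbb R\to[0,1]$. It is nondecreasing and vanishes on $(-\infty,0]$. On $(0,\infty)$, the ratio $\psi(g)/g$ is positive, nonincreasing and at most $1$.

**Assumption 1.** $m_t(a,a')_+\ge\psi(u(a)-u(a'))$ for every ordered pair.

**Assumption 2.** For some $\Lambda\ge1$, $m_t(a,a')_+\le\Lambda\,\psi(u(a)-u(a'))$ for every ordered pair.

The logistic, probit and clipped linear links satisfy both assumptions with $\psi=(2\mu-1)_+$ and $\Lambda=1$. Every symmetric monotone link with $0<\mu'(0)<\infty$ satisfies them with $\psi(g)=c\min\{1,g_+\}$, where $c$ and $\Lambda$ depend only on $\mu$ near zero. Assumption 1 alone is a noise condition of the type used in [21].

The following properties are immediate from the definition:
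$$
\psi(g+g')\le\psi(g)+\psi(g'),\qquad \psi(cg)\le c\,\psi(g)\ \ (c\ge1),\qquad \psi(\|v\|_2)^2\le\sum_i\psi(v_i)^2\ \ (v\ge0).\tag{1}
$$
The last one uses $\psi(v_i)\ge\psi(\|v\|_2)\,v_i/\|v\|_2$. The first implies that $\psi$ is $1$-Lipschitz.

*Conversation and Frequency.* A conversation is an extra duel that incurs no regret. At frequency $b\in(0,1]$, the agent may hold one with probability $b$ in each round. We assume that each arm in the pool can be named as a key-term. Theorem 1 uses no conversations.

*Cumulative Regret.* Let $g_t(a)=\max_{\mathcal A_t}u-u(a)$. The dueling regret and the utility regret are
$$
R_\psi(T)=\mathbb E\sum_{t=1}^T\frac{\psi(g_t(a_t))+\psi(g_t(a_t'))}2,\qquad
R_u(T)=\mathbb E\sum_{t=1}^T\frac{g_t(a_t)+g_t(a_t')}2 .
$$
Let $a_t^*$ be a best arm. The classical regret of [4], $\mathbb E\sum_t[P(a_t^*\succ a_t)+P(a_t^*\succ a_t')-1]$, lies between $R_\psi$ and $\Lambda R_\psi$. It equals $R_\psi$ for the logistic link. The measure used in [1] is $R_u$. Since gaps are at most $2B$,
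$$R_u(T)\le 2B\,R_\psi(T)/\psi(1).\tag{2}$$

## 4 Dueling Bandits without Curvature and Regret Analysis

### 4.1 KingDuel Algorithm

KingDuel has a forecaster that predicts duels, a certificate construction, and two selection modules that test certificates.

#### 4.1.1 Preference Estimation

Before each round, the forecaster supplies values $\hat m(a,a')=-\hat m(a',a)\in[-1,1]$. These need not come from a utility or be transitive. The *error* $e(a,a')=e(a',a)$ is the least $e\ge0$ for which
$$
\psi(u(a)-u(a'))-e\ \le\ \hat m(a,a')_+\ \le\ \Lambda\,\psi(u(a)-u(a'))+e\tag{3}
$$
holds in both orders of the pair. Thus $e\le|\hat m-m_t|$. When Assumption 2 is dropped, so is the right inequality, and $\Lambda$ is read as $1$ in Lemma 1.

Let $\mathrm{Err}\ge1$ be a known bound on the expected sum of $e^2$ over at most $T$ adaptively chosen duels.

**Lemma 1.**

(a) For the logistic link, there is a forecaster with $\mathrm{Err}=O(d\log(BT))$ whose running time is polynomial in $d$, $T$, $B$ and the pool size.

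(b) Given only $\psi$ and $\Lambda$, there is a forecaster with $\mathrm{Err}=O(d\log(\Lambda BT))$.

#### 4.1.2 Order Certificates

Given an ordered list of arms, we extract a *skeleton* $a_0,a_1,\dots,a_\ell$ in one scan. The first arm is $a_0$. Suppose that $a_0,\dots,a_i$ have been kept, and put
$$z_j=x_{a_j}-x_{a_{j-1}},\qquad V_i=(BT)^{-2}I+\sum_{j=1}^iz_jz_j^\top.$$
The next scanned arm $a$ is kept if $\|x_a-x_{a_i}\|_{V_i^{-1}}>1$.

Next, for each $j\le\ell$ and each $1\le p\le\lceil\log_2(\ell+1)\rceil$, round $j$ down and up to multiples $j^-$ and $j^+$ of $2^p$. Enter $(a_{j^-},a_j)$ in a list $\mathcal P$. Also enter $(a_j,a_{j^+})$ if $j^+\le\ell$. All lists are counted with multiplicity. Define
$$D=\lceil2d\log_2(2+8B^2T^2)\rceil,\qquad n=4(D+1)\lceil\log_2(D+1)\rceil.$$

**Lemma 2.** For every ordered list, $\ell\le D$, $|\mathcal P|\le n/2$, and
$$
\max_a u(a)-u(a_0)\le\frac1T+4\Big(\sum_{(a,a')\in\mathcal P}\big(u(a')-u(a)\big)_+^2\Big)^{1/2}.
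$$

Only inversions appear on the right. A correctly ordered pair contributes nothing, however large its gap. This is why the agent never needs to measure a large gap.

For a nonempty set $S$ of arms, form a tournament in which $a\to a'$ implies $\hat m(a,a')\ge0$. Order $S$ by decreasing out-degree, and call the first arm the *king* $k(S)$.

**Lemma 3.** The forecasts and features determine a list $\mathcal E(S)$ of at most $n$ pairs from $S$ such that
$$
\psi\Big(\max_Su-u(k(S))\Big)\le\frac1T+6\Big(\sum_{\mathcal E(S)}e^2\Big)^{1/2}.
$$

#### 4.1.3 Arm Selection Module

A certificate for the whole pool may contain very poor arms. KingDuel therefore shrinks the pool repeatedly and tests the certificates of smaller sets more often. Put $\delta_j=2^{-j}$ and $N=3(2n+1)$.

**Algorithm 1: KingDuel.** The input is a depth $J\ge0$, and $\delta=\delta_J$. In each round:

1. Obtain the forecasts and set $C_0=\mathcal A_t$.
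2. For $j=0,\dots,J$:
   - Set $k_j=k(C_j)$, $C_{j+1}=\{a\in C_j:\hat m(k_j,a)\le\delta_{j+1}\}$ and $S_j=C_j\setminus C_{j+1}$.
   - Start a list $\mathcal L_j$ with $\mathcal E(C_j)$.
   - If $S_j\ne\emptyset$, append $\mathcal E(S_j)$ and the pair $(k_j,k(S_j))$.
   - If $j\ge1$, append $(k_{j-1},a)$ for every arm $a$ that occurs in $\mathcal L_j$ so far.
3. Show each entry of $\mathcal L_j$ with probability $\delta/(2N\delta_j)$. With the remaining probability, show $(k_J,k_J)$.
4. Pass the outcome to the forecaster.

Each $C_{j+1}$ contains $k_j$ and so is nonempty. Each list has at most $N$ entries, so the probabilities in Step 3 are valid. Apart from the forecaster, a round takes polynomial time and does not use the link.

**Lemma 4.** Suppose $\delta\ge1/T$. For any forecasts, with expectations taken over Step 3,
$$
\mathbb E\,\frac{\psi(g_t(a_t))+\psi(g_t(a_t'))}2\le(16\Lambda+2J+3)\,\delta+\frac{576\Lambda N}{\delta}\,\mathbb E\,e(a_t,a_t')^2.
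$$

#### 4.1.4 Key-term Selection Module

When conversations are available, they do all the testing. The agent shows the king $k(\mathcal A_t)$ in both positions, and asks about each entry of $\mathcal E(\mathcal A_t)$ with probability $b/n$. Only these answers go to the forecaster.

### 4.2 Regret Upper Bound

**Theorem 1.** Under Assumptions 1 and 2, KingDuel with a suitable depth satisfies
$$R_\psi(T)=O\big(\Lambda\sqrt{n\,\mathrm{Err}\,T\log T}\big).$$
In particular, $R_\psi(T)=O(\Lambda d\sqrt T\log^2(\Lambda dBT))$ with the forecaster of Lemma 1(b). For the logistic link, a polynomial-time implementation has
$$R_\psi(T)=O\big(d\sqrt T\log^2(dBT)\big),\qquad R_u(T)=O\big(Bd\sqrt T\log^2(dBT)\big).$$
All implied constants are absolute.

**Theorem 2.** Under Assumption 1 alone, with conversation frequency $b$, the agent of §4.1.4 satisfies
$$
H:=\mathbb E\sum_{t=1}^T\psi(g_t(a_t))^2\le1+\frac{72\,n\,\mathrm{Err}}b.
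$$
With Lemma 1 this gives $H=O(d^2\log^3(dBT)/b)$. Moreover,
$$R_\psi(T)\le\sqrt{TH},\qquad R_u(T)\le\frac{\sqrt{TH}}{\psi(1)}+\frac{2BH}{\psi(1)^2}.$$

## 5 Regret Lower Bounds

In this section there are no conversations, and $\psi(g)=\tanh(g_+/2)$ is the logistic envelope.

**Theorem 3.** There are absolute constants $c,C>0$ such that, for every agent, each statement below holds on some instance.

(a) If $T\ge d^2$, then $R_\psi(T)\ge cd\sqrt T$ under the logistic link.

(b) If $\min\{d,B\}\ge C\log T$, then $R_u(T)\ge cB\sqrt T$ under the logistic link.

(c) If $d\ge C\log T$ and only Assumption 1 is imposed, then $R_\psi(T)\ge cT^{2/3}$.

(d) Suppose that the agent instead shows up to $T$ arms per round and observes clicks, where a shown arm $a$ is clicked with probability at most $e^{u(a)}$. If $\min\{d,B\}\ge C\log T$, then with probability at least $1/2$ every arm it ever shows has gap at least $B/4$.

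Parts (a) and (d) are standard arguments, the latter following [11]. Part (a) shows that the dueling regret in Theorem 1 is optimal up to logarithms. Part (d) covers logistic clicks and the MNL model of [1], which has a no-purchase option. In those models regret can be linear for $e^{\Omega(\min\{d,B\})}$ rounds.

Part (b) shows that the factor $B$ in the utility regret is necessary. It rules out any bound of the form $\mathrm{poly}(d)\sqrt T+\mathrm{poly}(d,B)$ without conversations. Theorem 2 attains exactly that form with them.

Part (c) shows that Theorem 1 needs Assumption 2, while Theorem 2 does not. The exponent $2/3$ is exact. An agent can show the questions of §4.1.4 as paid duels, for regret at most $bT+\sqrt{TH}$. At $b=\min\{1,(d^2/T)^{1/3}\}$ this is $\tilde O((dT)^{2/3})$.

## 6 Extension to General Utility Classes

Now let each arm include its context. Suppose that $u$ belongs to a known finite class $\mathcal F$ of functions bounded by $B$ in absolute value. Only the scan changes. It keeps $a$ if some $f\in\mathcal F$ satisfies
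$$
f(a)-f(a_i)>\Big(T^{-2}+\sum_{j=1}^i\big(f(a_j)-f(a_{j-1})\big)^2\Big)^{1/2}.\tag{4}
$$
Let $\mathcal H$ consist of the zero function and the maps $(a,a')\mapsto f(a)-f(a')$. Let $d_E\ge1$ bound the eluder dimension [22] of $\mathcal H$ at scale $1/T$ on the pairs of any single pool.

**Theorem 4.** Lemmas 2–4 and the bounds of Theorems 1 and 2 in terms of $n$ and $\mathrm{Err}$ hold with
$$D=17d_E\lceil\log_2(2BT)\rceil,\qquad \mathrm{Err}=16\log(2|\mathcal F|).$$
In particular, under Assumptions 1 and 2,
$$R_\psi(T)=O\Big(\Lambda\sqrt{d_ET\log(2|\mathcal F|)}\,\log^{3/2}(d_EBT)\Big).$$

The dimension is measured within one pool, so the dependence on the context is unrestricted. For example, consider two-tower utilities $x_a^\top h(\text{context})$ with $\|h\|_2\le B$. The scan of §4.1.2 applies unchanged and gives regret $\tilde O(\Lambda\sqrt{dT\log|\mathcal F|})$.

## 7 Conclusion

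Saturation of the link costs only logarithmic factors in dueling regret, even when the link is known approximately. Three questions remain.

1. For utility regret without conversations, the joint dependence on $B$ and $d$ is open. In the range of Theorem 3, it lies between $(B+d)\sqrt T$ and $Bd\sqrt T$, up to logarithms.
2. The forecaster for an unknown link takes time exponential in $d$.
3. Theorem 2 does not cover key-terms that are coarser than individual arms.

## A Proofs for KingDuel Algorithm

**Proof of Lemma 1.** (a) Put the uniform prior on the ball of radius $B$, and forecast the posterior predictive mean of $y$. Let $\alpha=1/(4BT)$. The set $\{(1-\alpha)\theta_*+\alpha\theta:\|\theta\|_2\le B\}$ has prior mass $\alpha^d$.

Each log-likelihood is $2$-Lipschitz in $\theta$. On this set, the total log-likelihood is therefore within $4\alpha BT=1$ of its value at $\theta_*$. So the cumulative log loss of the mixture exceeds that of $\theta_*$ by at most $1+d\log(4BT)$. Taking expectations and applying Pinsker's inequality gives
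$$\mathbb E\sum(\hat m-m_t)^2\le2+2d\log(4BT).$$

The posterior is log-concave on a ball, with a $2T$-Lipschitz log-density. It can be sampled to total variation $1/T$ in time polynomial in $d,T,B$ [23, 19]. Use the same $O(T\log(T|\mathcal A_t|))$ independent samples for all pairs. By Hoeffding's inequality, all forecasts are then accurate to $O(T^{-1/2})$ with probability $1-1/T$. This changes the bound by a constant factor.

(b) Let $\mathcal N$ be a $1/(2\Lambda T)$-net of the ball, with $|\mathcal N|\le(1+4\Lambda BT)^d$. Fix a pair of distinct arms. Let $e_\theta(q)$ be the error (3) of a forecast $q$, computed with the utilities of $\theta$. It is $1$-Lipschitz in $q$.

Each constraint in (3) is monotone in $q$, so
$$I_\theta=\{q\in[-1,1]:e_\theta(q)\le1/T\}$$
is a closed interval. It contains $\psi(g)-\psi(-g)$, where $g$ is the utility difference under $\theta$. Write $c_\theta(q)=\mathrm{proj}_{I_\theta}(q)-q$.

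Maintain a distribution $\nu$ on $\mathcal N$, initially uniform. The function $\sum_\theta\nu(\theta)c_\theta(q)$ is continuous, nonnegative at $-1$ and nonpositive at $1$. Forecast one of its zeros $q$, and forecast $-q$ for the reversed pair. After observing $y$, update
$$\nu(\theta)\leftarrow\nu(\theta)\big(1+c_\theta(q)(y-q)/8\big).$$
The factors lie in $[1/2,3/2]$ and average to $1$, so $\nu$ remains a distribution. Self-duels have forecast and error zero and are skipped.

Let $\theta'$ be a net point nearest to $\theta_*$, and write $c=c_{\theta'}(q)$. Since $|e_{\theta'}-e_{\theta_*}|\le1/T$, the true mean $m_t$ lies in $I_{\theta'}$. Hence $c(m_t-q)\ge c^2$.

We have $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. So the conditional expected increase of $\log\nu(\theta')$ is at least $c^2/8-c^2/16=c^2/16$. As $\nu(\theta')\le1$,
$$\mathbb E\sum c^2\le16\log|\mathcal N|.\tag{5}$$
Finally, $e_{\theta_*}(q)\le|c|+2/T$, which proves the claim. ∎

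**Proof of Lemma 2.** Each kept arm after $a_0$ at least doubles $\det V_i$. Bounding the determinant through the trace gives
$$2^{\ell/d}\le1+4B^2T^2\ell/d\le(1+4B^2T^2)\cdot2\cdot2^{\ell/(2d)}.$$
Hence $\ell\le D$, and so $|\mathcal P|\le n/2$.

Write $u_j=u(a_j)$. For any arm $a$, let $a_i$ be the last skeleton arm at or before $a$. Then $\|x_a-x_{a_i}\|_{V_i^{-1}}\le1$, and Cauchy–Schwarz gives
$$
u(a)-u_i\le\|\theta_*\|_{V_i}\le\frac1T+\Big(\sum_{j=1}^i(u_j-u_{j-1})^2\Big)^{1/2}.\tag{6}
$$

We next approximate $(u_j)$ by a monotone sequence. Let $v_j$ be the largest inversion $(u(a')-u(a))_+$ among the pairs $(a,a')$ entered for index $j$, or $0$ if there are none. Put $W=\|v\|_2$. Then $W^2$ is at most the sum in the lemma.

Take $j<l$. Let $p\le\lceil\log_2(\ell+1)\rceil$ be the largest exponent for which $[j,l]$ contains a multiple $h$ of $2^p$. Then $p\ge1$.

This multiple is unique. At the top exponent, only $0$ is in range. Below it, two consecutive multiples would include a multiple of $2^{p+1}$. Thus $j$ rounds up to $h$ and $l$ rounds down to $h$, which gives
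$$u_l-v_l\le u_h\le u_j+v_j.$$
The sequence $\tilde u_l=\min_{j\le l}(u_j+v_j)$ is therefore nonincreasing and satisfies $|\tilde u_l-u_l|\le v_l$.

The increments of $\tilde u$ have one sign, so their $\ell_2$ norm up to index $i$ is at most $\tilde u_0-\tilde u_i$. By the triangle inequality,
$$
\Big(\sum_{j=1}^i(u_j-u_{j-1})^2\Big)^{1/2}\le\tilde u_0-\tilde u_i+2W\le u_0-u_i+4W.
$$
Substituting in (6) cancels $u_i$ and leaves $u(a)\le u_0+1/T+4W$. ∎

**Proof of Lemma 3.** If $a$ precedes $a'$, then $a\to a'$, or $a\to a''\to a'$ for some $a''\in S$. Otherwise $a'$ would beat both $a$ and every arm that $a$ beats, and so would have larger out-degree.

Build $\mathcal P$ for this order and discard pairs of equal arms. Replace each remaining pair by the one or two edges of such a path. The result is $\mathcal E(S)$, which has at most $n$ entries.

For an edge $a\to a'$ we have $\hat m(a',a)_+=0$, so (3) gives $\psi(u(a')-u(a))\le e(a,a')$. By subadditivity, each pair of $\mathcal P$ has $\psi(u(a')-u(a))^2\le2\sum e^2$, where the sum runs over its path. Apply $\psi$ to Lemma 2, and use (1) and $4\sqrt2\le6$. ∎

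**Proof of Lemma 4.** Define
$$
E_j=\Big(\sum_{\mathcal L_j}e^2\Big)^{1/2},\qquad \eta_j=\frac1T+6E_j,\qquad Z_j=\sum_{i=0}^j\frac{\eta_i^2}{\delta_i},\qquad U_j=\max_{C_j}u,
$$
with $Z_{-1}=0$. Write $r(a)=\psi(g_t(a))$. Lemma 3 gives $\psi(U_j-u(k_j))\le\eta_j$.

*Step 1: discarding the best arm forces a large error.* We claim that
$$\psi(U_j-U_{j+1})\le4\Lambda\eta_j^2/\delta_j.\tag{7}$$
This is trivial if $U_j=U_{j+1}$. Otherwise $\max_{S_j}u=U_j\ge u(k_j)$. Lemma 3 applied to $S_j$ then gives $\psi(u(k_j)-u(k(S_j)))\le\eta_j$.

The pair $(k_j,k(S_j))$ belongs to $\mathcal L_j$. The definition of $S_j$ and the right side of (3) give
$$\delta_j/2<\hat m(k_j,k(S_j))\le\Lambda\eta_j+E_j\le2\Lambda\eta_j.$$
Since $k_j\in C_{j+1}$, we also have $\psi(U_j-U_{j+1})\le\eta_j$. Multiplying this bound by $4\Lambda\eta_j/\delta_j>1$ proves (7).

*Step 2: regret of the listed arms.* Combine subadditivity, (7) and $\eta_j\le\delta_j+\eta_j^2/\delta_j$ to obtain
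$$r(k_j)\le4\Lambda Z_{j-1}+\eta_j\le4\Lambda Z_j+\delta_j.\tag{8}$$
Let $j\ge1$, and let $a\ne k_{j-1}$ occur in $\mathcal L_j$. Then $a\in C_j$ and $(k_{j-1},a)\in\mathcal L_j$. The left side of (3) gives $\psi(u(k_{j-1})-u(a))\le\delta_j+\eta_j$. Together with (8) at level $j-1$, this yields
$$r(a)\le4\Lambda Z_{j-1}+3\delta_j+\eta_j\le4\Lambda Z_J+4\delta_j.$$
The final bound also holds for $a=k_{j-1}$ by (8), and for $j=0$ because $r\le1$.

*Step 3: averaging.* List $\mathcal L_j$ has total probability at most $\delta/(2\delta_j)$. The default pair has regret at most $4\Lambda Z_J+\delta$ by (8). The expected regret is therefore at most
$$4\Lambda Z_J+(2J+3)\delta.$$
The sampling probabilities give $\sum_jE_j^2/\delta_j\le(2N/\delta)\,\mathbb Ee^2$. We also have $\eta_j^2\le2\delta^2+72E_j^2$ and $\sum_j1/\delta_j\le2/\delta$. Hence
$$Z_J\le4\delta+\frac{144N}{\delta}\,\mathbb Ee^2,$$
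and the lemma follows. ∎

**Proof of Theorem 1.** If $N\,\mathrm{Err}\ge T$, the bound follows from $R_\psi\le T$. Otherwise let $\delta$ be the smallest power of $1/2$ that is at least $\sqrt{N\,\mathrm{Err}/(T\log_2T)}$. Then $1/T\le\delta\le1$ and $J\le\log_2T$.

Apply Lemma 4 conditionally on the history, the pool and the forecasts, and sum over rounds:
$$
R_\psi(T)\le(16\Lambda+2J+3)\delta T+\frac{576\Lambda N\,\mathrm{Err}}\delta=O\big(\Lambda\sqrt{n\,\mathrm{Err}\,T\log T}\big).
$$
The remaining claims follow from Lemma 1, $n=O(d\log^2(dBT))$ and (2). ∎

**Proof of Theorem 2.** Lemma 3 uses only the left side of (3). It gives
$$\psi(g_t(a_t))^2\le2/T^2+72\sum_{\mathcal E(\mathcal A_t)}e^2.$$
Each entry is asked with probability $b/n$. Summing over rounds gives the bound on $H$, and Cauchy–Schwarz gives the bound on $R_\psi$.

For $g\in[0,1]$ we have $g\le\psi(g)/\psi(1)$. For $g\in[1,2B]$ we have $g\le2B\psi(g)^2/\psi(1)^2$. Adding the two bounds gives the claim for $R_u$. ∎

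## B Proofs for the Lower Bounds

**Proof of Theorem 3.** Two Bernoulli laws whose logits differ by $h$ have KL divergence at most $h^2/8$.

(a) Use the pool $\{\pm d^{-1/2}\}^d$. Draw $\theta_*$ uniformly from $\{\pm\Delta\}^d$, where $\Delta=\frac12\sqrt{d/T}$. Flipping one sign changes any logit by at most $2/\sqrt T$. The two transcripts thus have KL divergence at most $1/2$ and total variation distance at most $1/2$.

Each coordinate of a shown arm therefore has the wrong sign with probability at least $1/4$. Each wrong sign adds $1/\sqrt T$ to the gap. All gaps are at most $1$, and $\psi(g)\ge0.4g$ on $[0,1]$. Hence $R_\psi\ge d\sqrt T/10$.

*A common construction for (b)–(d).* Choose unit vectors $v_1,\dots,v_{4T^2}\in\mathbb R^{d-1}$ with $|v_i^\top v_j|\le1/4$ for $i\ne j$. When $d\ge C\log T$, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. For a scale $s>0$, set
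$$x_0=0,\qquad x_i=\tfrac13(-1,2v_i),\qquad\theta_0=s(1,0),\qquad\theta_i=s(1,v_i).$$
Under $\theta_0$, every $x_j$ with $j\ge1$ has utility $-s/3$. Under $\theta_i$, arm $x_i$ has utility $s/3$, and every other $x_j$ with $j\ge1$ has utility in $[-s/2,-s/6]$. In (b) and (d), take $s=B/2$, so that $T^2e^{-s/6}\le1/4$.

(b) Use $L=\lfloor\sqrt T\rfloor$ blocks of $L$ rounds, with pool $\{x_0,x_i\}$ in block $i$. Any remaining rounds have pool $\{x_0\}$. Consider a reference user who always prefers $x_0$ to a different arm. Let $p_i$ be the probability that the agent ever shows $x_i$ to this user.

Under $\theta_0$, the run can be coupled to the reference run except with probability $1/4$. The same holds under $\theta_i$ until $x_i$ is first shown.

If every $p_i\ge1/2$, the regret under $\theta_0$ is at least $L\cdot\frac14\cdot\frac s6$. If some $p_i<1/2$, the regret under $\theta_i$ is at least $\frac14\cdot L\cdot\frac s3$.

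(c) Use the pool $\{x_0,\dots,x_T\}$, and put $\Delta=T^{-1/3}/3$. User $0$ is logistic, with parameter $\theta_0$ at scale $1/2$. User $i\ge1$ has parameter $\theta_i$ at scale $\Delta$. This user is logistic too, except that duels between $x_0$ and $x_j$ with $j\ne i$ are answered as user $0$ would answer them. Those duels have gap at most $\Delta/2\le1/6$, so Assumption 1 holds.

Against user $0$, let $M$ be the expected number of rounds in which the pair shown is not $(x_0,x_0)$. The regret against that user is at least $M\psi(1/6)/2$. We may therefore assume $M\le T^{2/3}/4$.

For some $i$, the expected number of duels between $x_0$ and $x_i$ is at most $M/T$. The KL divergence from the transcript of user $0$ to that of user $i$ is then at most $(\Delta^2M+M/T)/8\le1/8$. Their total variation distance is at most $1/4$.

Against user $i$, the expected fraction of rounds showing $(x_0,x_0)$ is thus at least $1/2$. Each such round costs $\psi(\Delta/3)=\Omega(T^{-1/3})$.

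(d) Use the pool $\{x_1,\dots,x_{4T^2}\}$. Against a user who never clicks, some $x_i$ is shown with probability at most $1/4$. Under $\theta_i$, a click occurs before $x_i$ is shown with probability at most $T^2e^{-s/6}\le1/4$. So with probability at least $1/2$, the arm $x_i$ is never shown. Every other arm has gap at least $s/2=B/4$. ∎

## C Proof for General Utility Classes

**Proof of Theorem 4.** Since $u\in\mathcal F$, rule (4) gives the outer inequality of (6) for every arm. Apart from that inequality and the bound on $\ell$, the proofs of Lemmas 2–4 do not use linearity.

To bound $\ell$, we use Proposition 3 of [22], with confidence sets centered at $0\in\mathcal H$. Fix any sequence of pairs $z_1,z_2,\dots$. The proposition states that at most $(4\beta/\alpha^2+1)\dim_E(\mathcal H,\alpha)$ indices $i$ admit an $h\in\mathcal H$ with
$$|h(z_i)|>\alpha\qquad\text{and}\qquad\sum_{j<i}h(z_j)^2\le\beta.$$

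Take $z_i=(a_i,a_{i-1})$. Every kept arm after $a_0$ has a witness in (4). The witness's increment lies in $(\alpha,2\alpha]$ for one of $\lceil\log_2(2BT)\rceil$ values $\alpha=2^p/T$ with $p\ge0$. By (4), its earlier squared increments sum to at most $4\alpha^2$. Each value of $\alpha$ thus accounts for at most $17d_E$ arms, and $\ell\le D$.

Finally, run the forecaster of Lemma 1(b) on $\mathcal F$ itself, with intervals $I_f=\{q\in[-1,1]:e_f(q)=0\}$. Then $e\le|c|$, so (5) bounds the expected squared error by $16\log|\mathcal F|$. The proofs of Theorems 1 and 2 now apply unchanged. ∎
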